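# Safeguarded Differential Dynamic Programming on Compact Lie Groups: Global Optimality for Long-Horizon Steering of Invariant Systems under a Bracket Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existing convergence theorem for Differential Dynamic Programming (DDP) on Lie groups assumes bounded controls and positive definite control Hessians, and concludes stationarity. We equip DDP with an adaptive shift and a negative-curvature step, and prove convergence to a global minimum without imposing either hypothesis on the iterates. The result concerns terminal-cost problems for left-invariant systems on compact Lie groups, over sufficiently long horizons. The initial control must be bounded and, on a fixed fraction of the horizon, its first-order variations and their Lie brackets must span the Lie algebra. The linearized system may be uncontrollable. When the cost is the squared distance to a target, it decays geometrically from every initial state, at a rate independent of the horizon. For almost every initial state the convergence is eventually quadratic, and global optimality extends to Morse–Bott costs without spurious local minima. When small running costs are added to the squared distance, the geometric rate persists down to an explicit optimality gap.

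## I. Introduction

The attitude of a spacecraft and the propagator of a quantum system both evolve on compact Lie groups. Such systems often have fewer inputs than degrees of freedom, and the remaining directions are reached through the noncommutativity of the group. The resulting trajectory-optimization problems are nonconvex, so it matters when a local method can be trusted to solve them.

Differential Dynamic Programming [2] is a standard method for this task. In Euclidean spaces, its convergence to stationary points and its quadratic rate at nondegenerate minima are classical [3], [4]. Xu and Shames [5] recently proved a stationarity theorem for a constrained version. Boutselis and Theodorou [1] derived DDP on Lie groups. Their main result [1, Theorem V.1 and Corollary V.1] asserts convergence to a stationary solution, provided that the control search space is compact and the operators $Q_{uu}^k$ remain positive definite. They left the convergence rate open.

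The closest result on global optimality is due to Roulet, Srinivasa, Fazel and Harchaoui [6]. They treat regularized iLQR and its DDP variant, for gradient-dominated state costs and no control cost. They require the input Jacobian of the dynamics to be uniformly surjective, possibly after grouping time steps. On unitary groups, Wiedmann et al. [7] also assume surjectivity, and show that gradient descent almost surely either diverges or finds a global minimum. You, Chakrabarti and Wu [8] obtain a high-probability guarantee for gradient flow on long circuits interleaved with Haar-random unitaries.

These theorems do not cover singular controls, at which the linearization is uncontrollable. Such controls can be traps [9], and their role is a central issue in the study of control landscapes [10]. They also arise in routine use. The usual initial guess, zero control, is singular for every time-invariant, single-input bilinear system on a compact group of rank at least two.

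This paper replaces surjectivity by a bracket condition on the initial control. The contributions are the following.

- For general smooth problems on any Lie group, we give a safeguarded DDP whose bounded iterate sequences have only second-order stationary limit points. Positive definiteness is not assumed (Proposition V.1).
- Our main result concerns left-invariant systems on compact groups, with a terminal cost, a long horizon, and a bounded initial control satisfying the bracket condition (Theorem V.1). The whole sequence of controls converges. For the squared distance to a target, a globally $\epsilon$-optimal control is found from every initial state in $O(\log(1/\epsilon))$ iterations, uniformly in the horizon.
- In the same setting, for almost every initial state, the rate is eventually quadratic. For such states, global optimality also holds for Morse–Bott costs without spurious local minima.
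- For the squared distance plus a small running cost, the uniform rate holds down to an explicit gap (Corollary V.1).

Our class of problems does not contain that of [6], which allows non-invariant dynamics. Nor does it include mechanical systems on tangent bundles, to which only Proposition V.1 applies.

Several tools are borrowed. The bracket form of the second variation is classical [11], and first-order brackets were used to guarantee descent in continuous-time feedback synthesis in [12]. Stagewise curvature tests come from [13]–[15], and the two-sided curvature step from [16]. Bounding the path length to keep iterates near their initialization is familiar from overparameterized learning [17]. Shifts proportional to the residual are standard in Levenberg–Marquardt methods [18]. The new ingredients are a gradient-or-curvature inequality and an analysis of the nonlinear DDP sweep, both uniform in the horizon.

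Section II fixes notation, and section III presents the algorithm. Section IV proves the gradient-or-curvature inequality. Section V contains the convergence results, section VI gives examples, and section VII concludes.

## II. Preliminaries and Notation

Let $G$ be a Lie group of dimension $n$. We fix an inner product on its Lie algebra $\mathfrak g$ and identify $\mathfrak g^*$ with $\mathfrak g$. Adjoints are marked by a star, and smooth means $C^\infty$.

**Exponential coordinates.** We fix a ball about $0\in\mathfrak g$ on which $\exp$ is a diffeomorphism, and write $\log$ for its inverse.

**Compact groups.** When $G$ is compact and connected, the inner product is chosen $\mathrm{Ad}$-invariant, and $d$ is the associated bi-invariant distance. Every $g$ can be written as $\exp p$ with $|p|=d(g,e)$. The trivialized differential $\mathrm{dexp}_x=\int_0^1\mathrm{Ad}_{\exp(tx)}\,dt$ has norm at most one. Hence
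$$d(\exp x\exp y,\,e)=d(\exp y,\exp(-x))\le |x+y|. \tag{1}$$

**Morse–Bott functions.** A smooth function $F$ is Morse–Bott if its critical set is a disjoint union of submanifolds whose tangent spaces equal the kernel of the Hessian. Near a critical point there are then coordinates $(x,y,z)$ in which $F=\text{const}+\frac12|x|^2-\frac12|y|^2$ [19]. On compact $G$, the set $\mathcal Y$ of critical values is therefore finite, and for some $c>0$,
$$|\nabla F(g)|^2\ge c\operatorname{dist}(F(g),\mathcal Y)\qquad\text{for all } g. \tag{2}$$

**Transversality.** If $\Psi:X\times Y\to G$ is a smooth submersion and $S\subset G$ is a submanifold, then $\Psi(x,\cdot)$ is transverse to $S$ for almost every $x$ [20, Ch. 2].

Superscripts denote time, and the subscript $i$ denotes the iteration. Control sequences $U=(u^0,\dots,u^{H-1})\in\mathbb R^{mH}$ carry the Euclidean norm. The positive constants $c,C$ may change from line to line.

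## III. Deriving the Safeguarded Algorithm

### A. Problem definition

As in [1], we consider
$$\min_U\ J(U):=\sum_{k=0}^{H-1}\Lambda^k(g^k,u^k)+F(g^H),\qquad g^{k+1}=f^k(g^k,u^k), \tag{3}$$
with $g^0$ fixed and $f^k,\Lambda^k$ smooth. The terminal cost $F$ is either smooth or, on compact connected $G$, the *geodesic cost* $\frac12d(\cdot,g_d)^2$ for a target $g_d$ (compare [21]).

Given a nominal control $\bar U$ with trajectory $\{\bar g^k\}$, put
$$Z^k(\zeta,v):=\log\big((\bar g^{k+1})^{-1}f^k(\bar g^k\exp\zeta,\bar u^k+v)\big),\qquad L^k(\zeta,v):=\Lambda^k(\bar g^k\exp\zeta,\bar u^k+v).$$
Partial derivatives are taken at the origin, and $\Phi^k:=Z^k_\zeta$, $B^k:=Z^k_v$.

For smooth $F$, let $\hat F(\zeta):=F(\bar g^H\exp\zeta)$. For the geodesic cost, write $\bar g^H=g_d\exp p$ with $|p|$ minimal, and let $\hat F(\zeta):=\frac12|p+\zeta|^2$. In both cases $p$ denotes $\nabla\hat F(0)$.

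Let $\hat J(V)$ be the cost of $\bar U+V$ with $F(g^H)$ replaced by $\hat F(\zeta^H)$, where $\zeta^k:=\log((\bar g^k)^{-1}g^k)$. This function is smooth near $0$. By (1),
$$J(\bar U+V)\le\hat J(V),\qquad J(\bar U)=\hat J(0). \tag{4}$$
We write $\nabla J$ and $\nabla^2J$ for the derivatives of $\hat J$ at $0$. For smooth $F$ they are the true derivatives of $J$. Our stationarity measures are
$$r:=\frac{|\nabla J|}{\sqrt H},\qquad \sigma:=\frac{\max\{0,-\lambda_{\min}(\nabla^2J)\}}{H}.$$
The chain rule gives [1, Lemma V.1]
$$\nabla_{u^k}J=L_v^k+(B^k)^*\psi^{k+1},\qquad \psi^k=L^k_\zeta+(\Phi^k)^*\psi^{k+1},\qquad \psi^H=p. \tag{5}$$

### B. Backpropagation and control updates

Fix a shift $\mu>0$, and start from $\mathcal V_g^H=p$ and $\mathcal V_{gg}^H=\nabla^2\hat F(0)$. For $k=H-1,\dots,0$, let $Q_g^k,Q_u^k,Q_{gg}^k,Q_{uu}^k$ and $Q_{gu}^k=(Q_{ug}^k)^*:\mathfrak g\to\mathbb R^m$ be the derivatives at the origin of
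$$Q^k:=L^k+\langle\mathcal V_g^{k+1},Z^k\rangle+\tfrac12\langle Z^k,\mathcal V_{gg}^{k+1}Z^k\rangle. \tag{6}$$
With $P^k:=Q_{uu}^k+\mu I$, set
$$\mathcal V_g^k=Q_g^k-Q_{ug}^k(P^k)^{-1}Q_u^k,\qquad \mathcal V_{gg}^k=Q_{gg}^k-Q_{ug}^k(P^k)^{-1}Q_{gu}^k. \tag{7}$$
Then simulate the nonlinear dynamics under the feedback
$$u^k=\bar u^k+\delta u^k,\qquad \delta u^k=-(P^k)^{-1}(Q_u^k+Q_{gu}^k\zeta^k). \tag{8}$$
This is the regularized sweep of [1] with unit step. It *succeeds* if every $P^k$ is positive definite and every $\zeta^k$ is defined. Its output is denoted by $U(\mu)$.

### C. Computing a direction of negative curvature

Replace $\mathcal V_g^{k+1}$ by $\psi^{k+1}$ in (6). The recursion for $\mathcal V_{gg}$ then becomes block elimination of $\nabla^2J+\mu I$ [13]–[15]. With $\mu=H\tau>0$, all pivots $P^k$ are thus positive definite exactly when $\sigma<\tau$.

Suppose that this test first fails at stage $k$, with $y^\top P^ky\le0$ and $y\ne0$. Let $V$ be zero before stage $k$ and equal to $y$ at stage $k$. Afterwards, let it follow the feedback $-(P^j)^{-1}Q^j_{gu}\zeta^j$ along the linearized dynamics. Then $V^\top(\nabla^2J+\mu I)V=y^\top P^ky\le0$.

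If $r>0$ and the test passes at $\tau=r$, we set $s:=0$. Otherwise we double or halve $\tau$, starting from $1$, until the test fails at $\tau$ and passes at $2\tau$. Normalizing the direction found at $\tau$ gives a unit vector $V$ with
$$s:=-V^\top\nabla^2J\,V/H\in[\sigma/2,\sigma].$$
This search ends unless $r=\sigma=0$. In that case $\bar U$ is final, and we regard the sequence of iterates as constant. In all other cases,
$$\tfrac12(r+\sigma)\le r+s\le r+\sigma. \tag{9}$$

**Algorithm 1 (one iteration from $\bar U=U_i$).** Define $M(U):=J(U)+H^2|U-\bar U|^4$.

1. Compute $r$, $s$ and, if $s>0$, the direction $V$.
2. If $r>0$, run the sweep for $\mu=2^jH(r+s)$, $j=0,1,\dots$, until it succeeds with $M(U(\mu))\le J(\bar U)-|\nabla J|^2/(2\mu)$.
3. If $s>0$, try the controls $\bar U\pm tV/\sqrt H$ for $t=2^{-j}\sqrt s$, $j=0,1,\dots$, until one satisfies $M\le J(\bar U)-st^2/4$.
4. Let $U_{i+1}$ minimize $M$ among all controls produced in steps 2 and 3.

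**Remark III.1.** The acceptance test $J\le J(\bar U)$ of [1] has to be strengthened in some way. For $H=1$ and $J(u)=\sqrt{1+u^2}$, the unshifted step is $u\mapsto-u^3$, and that test accepts the cycle $1,-1,1,\dots$.

## IV. Second-Order Expansions for Invariant Systems

We now consider dynamics of the form
$$g^{k+1}=g^k\varphi^k(u^k),\qquad \varphi^{k+\ell}=\varphi^k, \tag{10}$$
with smooth maps $\varphi^k:\mathbb R^m\to G$. For a time-invariant system, any period $\ell$ may be chosen. For a *block* $w=(w^0,\dots,w^{\ell-1})\in\mathbb R^{m\ell}$, define
$$\Pi(w):=\varphi^0(w^0)\cdots\varphi^{\ell-1}(w^{\ell-1}),\qquad T(w):=\Pi(w)^{-1}\mathsf D\Pi(w):\mathbb R^{m\ell}\to\mathfrak g.$$
Let $W(w)$ be the image of $T(w)$. The *bracket condition* is
$$W(w)+\operatorname{span}[W(w),W(w)]=\mathfrak g. \tag{11}$$
Surjectivity would be the stronger requirement $W(w)=\mathfrak g$.

Fix $R>0$, $\beta>0$, and a compact set $\mathcal K$ of blocks satisfying (11).

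**Assumption IV.1.** (i) $G$ is compact and connected, and the dynamics are (10). (ii) The initial control $U_0$ has $|u_0^k|\le R$ for all $k$, and at least $\beta H$ of its blocks $(u_0^{j\ell},\dots,u_0^{j\ell+\ell-1})$ lie in $\mathcal K$.

Condition (11) is open. We can therefore fix $\delta_0\in(0,1]$ such that it holds on the closed $\delta_0$-neighborhood $\mathcal K'$ of $\mathcal K$.

**Lemma IV.1.** *Let Assumption IV.1 hold and let $\Lambda^k\equiv0$. There are $c_1,H_1>0$, depending only on $G$, the maps $\varphi^k$, $\mathcal K'$ and $\beta$, such that*
$$r+\sigma\ge c_1|p|\qquad\text{whenever } H\ge H_1 \text{ and } |\bar U-U_0|\le\delta_0. \tag{12}$$

The idea is that a commutator loop spread over order $q$ blocks moves the endpoint by order $q^2$. The nonlinearity within the individual blocks contributes only order $q$.

*Proof.* At least $\beta H$ blocks $w_j$ of $\bar U$ lie in $\mathcal K'$. Consider a perturbation $tV$ that changes each of these blocks by $ta_j$ and leaves the others fixed.

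Let $h_j$ be the product of the nominal factors that follow block $j$. Put $T_j:=\mathrm{Ad}_{h_j^{-1}}T(w_j)$ and $X_j:=T_ja_j$. Moving each perturbation to the right gives the time-ordered product
$$g^H=\bar g^H\prod_j\exp\big(tX_j+\tfrac{t^2}2Y_j+O(t^3)\big),\qquad |Y_j|\le C|a_j|^2.$$
Here $C$ is independent of $H$, because $\mathrm{Ad}$ acts by isometries. The Baker–Campbell–Hausdorff formula yields
$$\langle\nabla J,V\rangle=\Big\langle p,\sum_jX_j\Big\rangle, \tag{13}$$
$$V^\top\nabla^2J\,V=\nabla^2\hat F(0)\Big[\sum_jX_j,\sum_jX_j\Big]+\Big\langle p,\ \sum_jY_j+\sum_{j<j'}[X_j,X_{j'}]\Big\rangle. \tag{14}$$

All $T_j$ belong to the compact set $\mathcal T:=\{\mathrm{Ad}_hT(w):h\in G,\ w\in\mathcal K'\}$. By (11) and compactness, there is $\kappa>0$ such that
$$\max\Big\{|T^*\nu|,\ \max_{|a|=|a'|=1}\langle\nu,[Ta,Ta']\rangle\Big\}\ge\kappa$$
for every $T\in\mathcal T$ and every unit vector $\nu\in\mathfrak g$.

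Let $\delta\in(0,\kappa/2]$ be a constant to be fixed below. Cover $\mathcal T$ by $N_\delta$ balls of radius $\delta$ centered in $\mathcal T$. For some center $T$, at least $\beta H/N_\delta$ blocks satisfy $\|T_j-T\|\le\delta$, and we use only these blocks. We may assume $p\ne0$ and put $\nu:=-p/|p|$.

*Case 1: $|T^*\nu|\ge\kappa$.* By (13), $|\nabla J|^2\ge(\beta H/N_\delta)(\kappa/2)^2|p|^2$. Hence $r\ge c|p|$.

*Case 2: $\langle\nu,[Ta,Ta']\rangle\ge\kappa$ for some unit vectors $a,a'$.* Let $q:=\lfloor\beta H/(4(n+1)N_\delta)\rfloor$. Take $4(n+1)q$ of the blocks and split them, in time order, into $n+1$ loops. Split each loop, again in time order, into four runs of $q$ blocks. On the four runs put $\alpha_j=a,\ a',\ -a,\ -a'$, respectively.

The $n+1$ vectors $S_l:=\sum_{j\in\text{loop }l}T_j\alpha_j$ are linearly dependent in $\mathfrak g$. Choose a unit vector $\gamma\in\mathbb R^{n+1}$ with $\sum_l\gamma_lS_l=0$, and set $a_j:=\gamma_l\alpha_j$ on loop $l$. Then
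$$\sum_jX_j=0,\qquad |V|^2=4q,\qquad \sum_j|a_j|\le4q\sqrt{n+1}.$$
In particular, the first term of (14) vanishes exactly.

Replacing every $T_j$ by $T$ changes the sum of brackets in (14) by at most $C\delta q^2$. After this replacement the vectors in each loop sum to zero, so pairs from different loops contribute nothing. With $X=Ta$ and $X'=Ta'$, the pairs within loop $l$ contribute
$$\gamma_l^2q^2\big([X,X']+[X,-X']+[X',-X]+[-X,-X']\big)=2\gamma_l^2q^2[X,X'].$$
Therefore
$$V^\top\nabla^2J\,V\le|p|\,(-2\kappa q^2+C\delta q^2+Cq),$$
where $C$ is independent of $\delta$ and $H$.

Fix $\delta$ so that $C\delta\le\kappa/2$. Then choose $H_1$ so that $q\ge\max\{1,2C/\kappa\}$ for $H\ge H_1$. We obtain $\lambda_{\min}(\nabla^2J)\le-\kappa q|p|/4$. Since $q\ge cH$, this gives $\sigma\ge c|p|$. ∎

## V. Convergence Analysis

We first isolate the bounds that control one iteration. For $b\ge1$, call problem (3) *$b$-regular at $\bar U$* if the following two conditions hold.

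- **(R1)** The first and second derivatives of $Z^k,L^k,\hat F$ at the origin have norm at most $b$. Moreover, $\|\Phi^k\|\le1+b/H$, and $\|Z^k_{\zeta\zeta}\|,|L^k_\zeta|,\|L^k_{\zeta\zeta}\|\le b/H$.
- **(R2)** If $\sqrt H|V|\le1/b$, the coordinates $\zeta^k$ of the trajectory of $\bar U+V$ are defined and satisfy $|\zeta^k|\le b\sqrt H|V|$. Also, $\|\mathsf D^j\hat J(V)\|\le bH^{j/2}$ for $1\le j\le4$.

**Lemma V.1.** *Suppose that (3) is $b$-regular at $U_i$. There is $c_0>0$, depending only on $b$, such that*
$$\Delta_i:=J_i-J_{i+1}\ge H^2|U_{i+1}-U_i|^4+c_0(r_i+\sigma_i)^2. \tag{15}$$
*If $r_i+\sigma_i>0$, the iteration uses at most $C(b)(1+|\log(r_i+\sigma_i)|)$ sweeps and simulations.*

*Proof.* See appendix A. ∎

**Proposition V.1.** *Let $G$ be any Lie group and let $F$ be smooth. If the iterates of Algorithm 1 are bounded, then $\sum_i(r_i+\sigma_i)^2<\infty$, and every limit point satisfies $\nabla J=0$ and $\nabla^2J\succeq0$.*

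*Proof.* For fixed $H$, compactness provides a single $b$ for all iterates, and $J_i$ is bounded below. Sum (15) and use the continuity of $r$ and $\sigma$. ∎

For invariant systems, $b$ can be chosen independently of the horizon. We allow running costs of the form
$$\Lambda^k(g,u)=\frac\rho2|u-u_0^k|^2+\frac\eta H\,\mathcal L(g,u),\qquad \rho,\eta\in[0,1], \tag{16}$$
where $\mathcal L\ge0$ is a fixed smooth function.

**Lemma V.2.** *Under Assumption IV.1 and (16), problem (3) is $b$-regular at every $\bar U$ with $|\bar U-U_0|\le1$. The constant $b$ is independent of $H,g^0,g_d,U_0,\rho$ and $\eta$.*

*Proof.* Here $Z^k(\zeta,v)=\log(\varphi^k(\bar u^k)^{-1}\exp(\zeta)\varphi^k(\bar u^k+v))$. Thus $Z^k(\cdot,0)$ is a linear isometry, and (R1) follows by compactness.

Bi-invariance gives $d(g^k,\bar g^k)\le C\sum_j|v^j|\le C\sqrt H|V|$. For large $b$, this keeps $(\bar g^k)^{-1}g^k$ in a fixed compact part of the domain of $\log$, and proves the bound on $\zeta^k$.

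A partial derivative of $\hat F(\zeta^H)$ of order $j\le4$ involves at most four stages. The other factors combine into at most five elements of the compact group $G$, so the derivative is uniformly bounded. The $j$th differential in a direction $V'$ is then at most $C(\sum_k|v'^k|)^j\le CH^{j/2}|V'|^j$. The same argument applies to each $\mathcal L(g^k,u^k)$, and hence to their average. The quadratic part of (16) satisfies the bounds directly. ∎

**Assumption V.1.** Either (a) $F=\frac12d(\cdot,g_d)^2$, or (b) $F$ is a Morse–Bott function whose local minima are all global.

Case (b) includes the attitude cost $\frac12\|I-g_d^\top g\|_F^2$ on $SO(3)$ used in [1]. Write $F_*:=\min_GF$.

**Theorem V.1.** *Let Assumptions IV.1 and V.1 hold, with $\Lambda^k\equiv0$. There are constants $H_0$, $C$ and $c\in(0,1)$, independent of $H$, $g^0$, $U_0$ and, in case (a), $g_d$, such that Algorithm 1 has the following properties for all $H\ge H_0$ and $\epsilon\in(0,1]$.*

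1. *The controls converge to a limit $U_*$, and $\sum_i|U_{i+1}-U_i|\le C/\sqrt H$.*
2. *In case (a), for every initial state and every target,*
$$J_i\le(1-c)^iJ_0.$$
*Thus $U_*$ is a global minimizer. A cost of at most $\epsilon$ is reached with $O(H\log^2(2/\epsilon))$ arithmetic operations and evaluations of stage functions and their derivatives.*
3. *In case (b), at most $C\log(2/\epsilon)$ iterates have $|\nabla F(g_i^H)|>\epsilon$. For almost every $g^0$, the limit is a global minimizer, with $J(U_*)=F_*$.*
4. *In both cases, for almost every $g^0$, there is $C'$ such that*
$$J_{i+1}-F_*\le C'(J_i-F_*)^2$$
*for all large $i$. The constant $C'$ may depend on the problem instance, including $H$, and on $U_*$.*

*The exceptional null set of initial states does not depend on $U_0$.*

*Proof.* Let $H\ge H_1$, and let $\mathcal B$ be the closed ball of radius $\delta_0$ about $U_0$. In case (a), put $\mathcal Y:=\{0\}$ and note that $|p_i|^2=2J_i$. In case (b), use (2). Lemmas IV.1, V.1 and V.2 then give
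$$\Delta_i\ge c_0c_1^2|p_i|^2\ge c_2\operatorname{dist}(J_i,\mathcal Y)\qquad\text{whenever } U_i\in\mathcal B. \tag{17}$$

Suppose that $U_0,\dots,U_I\in\mathcal B$. Given $x>0$, consider the indices $i\le I$ with $x<\Delta_i\le2x$. By (17), their costs $J_i$ lie within $2x/c_2$ of $\mathcal Y$. By monotonicity, these costs are more than $x$ apart. The number of such indices is therefore at most
$$|\mathcal Y|(1+4/c_2). \tag{18}$$
Also, $\Delta_i\le\max F-F_*$. Summing over dyadic values of $x$ and using (15), we get
$$\sum_{i=0}^I|U_{i+1}-U_i|\le\frac1{\sqrt H}\sum_{i=0}^I\Delta_i^{1/4}\le\frac C{\sqrt H},$$
with $C$ independent of $I$ and $H$. Choose $H_0\ge H_1$ with $C/\sqrt{H_0}\le\delta_0$. Then $U_{I+1}\in\mathcal B$, and induction proves part 1.

In case (a), (17) reads $\Delta_i\ge c_2J_i$, which gives the geometric rate. While $J_i>\epsilon$, we have $c_1\sqrt{2\epsilon}\le r_i+\sigma_i\le2b$. Each such iteration uses $O(\log(2/\epsilon))$ sweeps and simulations, each of cost $O(H)$. This proves part 2.

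In case (b), $|p_i|>\epsilon$ implies $\Delta_i>c_0c_1^2\epsilon^2$. The count in part 3 follows from (18). Since $\Delta_i\to0$, inequalities (15) and (17) show that $p=0$ and $\nabla^2J\succeq0$ at $U_*$.

The map $(g^0,U)\mapsto g^H$ is a submersion, since it is a right translation in $g^0$. For almost every $g^0$, the map $U\mapsto g^H$ is therefore transverse to $\{g_d\}$ in case (a), and to every critical manifold of $F$ in case (b). Fix such a $g^0$.

In case (b), let $\mathcal S$ be the derivative of $V\mapsto\zeta^H$ at $U_*$. Since $p=0$,
$$\nabla^2J=\mathcal S^*\,\nabla^2\hat F(0)\,\mathcal S.$$
Transversality gives $\operatorname{im}\mathcal S+\ker\nabla^2\hat F(0)=\mathfrak g$, so $\nabla^2\hat F(0)\succeq0$. By the Morse–Bott normal form, the endpoint is a local minimum of $F$, and hence a global one. This proves part 3. Part 4 is deduced from the same transversality in appendix B. ∎

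**Corollary V.1.** *Let Assumptions IV.1 and V.1(a) hold, with running costs (16). There are constants $H_0$, $C$ and $c\in(0,1)$, independent of $H,g^0,g_d,U_0,\rho$ and $\eta$, such that for $H\ge H_0$,*
$$J_i-\inf J\le J_i\le\max\big\{(1-c)^iJ_0,\ C(\rho/H+\eta)\big\}.$$

*Proof.* See appendix C. ∎

**Remark V.1.** Take $U_0=0$, $\eta=0$ and $\rho>0$, which is the initialization and type of running cost used in [1]. Let $d_0$ be the distance from the uncontrolled endpoint to $g_d$. Every control satisfies $d_0\le d(g^H,g_d)+C\sqrt H|U|$, so $\inf J\ge c\rho d_0^2/H$. Under the hypotheses of the corollary, and for $d_0>0$, the algorithm thus comes within a factor $C/d_0^2$ of the global optimum in $O(\log(2H/\rho))$ iterations.

## VI. Examples

We verify (11) for sampled bilinear systems with one input, $\varphi(u)=\exp(\xi_0+u\xi_1)$. The time step is absorbed into $\xi_0,\xi_1\in\mathfrak g$.

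*Attitude control with one input.* Let $G=SO(3)$, identify $\mathfrak g$ with $(\mathbb R^3,\times)$, and let $\xi_0,\xi_1$ be linearly independent. Take $\ell=2$. We claim that (11) holds whenever both entries $u$ of the block satisfy $|\xi_0+u\xi_1|<\pi$.

After applying $\mathrm{Ad}_{\varphi(w^1)}$, the two columns of $T(w)$ are
$$\int_0^1e^{\mp t\,\mathrm{ad}_x}\xi_1\,dt=\xi_1^\parallel+\frac{\sin|x|}{|x|}\,\xi_1^\perp\mp\frac{1-\cos|x|}{|x|^2}\,\xi_0\times\xi_1.$$
Here $x=\xi_0+w^0\xi_1$ for the upper sign and $x=\xi_0+w^1\xi_1$ for the lower sign. The parallel and perpendicular components are taken relative to $x$. Both columns have positive inner product with $\xi_1$, while their components along $\xi_0\times\xi_1$ have opposite signs. They are therefore independent, and together with their cross product they span $\mathbb R^3$. For any fixed $\vartheta<\pi$, Theorem V.1 thus covers every initial control with $|\xi_0+u_0^k\xi_1|\le\vartheta$ for all $k$.

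This example also shows why the curvature step is needed. If $\xi_0\perp\xi_1$, all first-order variations at $U=0$ lie in $\xi_0^\perp$, whatever the horizon. Choose the target so that $p\ne0$ is parallel to $\xi_0$. Then $\nabla J=0$, and (5) and (7) give $Q_u^k=0$ for all $k$. The algorithm of [1] never leaves $U=0$, for any shift or step size, and neither does iLQR.

*Zero initial control on a compact semisimple group.* Take $\ell=n$. The following root-space argument is in the spirit of [22]. For almost every $(\xi_0,\xi_1)$, the element $\xi_0$ is regular, the numbers $e^{\alpha(\xi_0)}$ over all roots $\alpha$ are distinct and different from $1$, and $\xi_1$ has a nonzero component in every root space.

The space $W(0)$ is spanned by $\mathrm{Ad}_{\exp(-\xi_0)}^j\mathrm{dexp}_{-\xi_0}\xi_1$ for $0\le j<n$. By the Vandermonde determinant, its complexification contains all root spaces. Their brackets span the Cartan subalgebra, so (11) holds at $w=0$ and nearby. Hence the theorem covers all initial controls below an amplitude threshold that is independent of $H$. In contrast, $\dim W(0)\le n-\operatorname{rank}G+1$ for every $\ell$ and every pair $(\xi_0,\xi_1)$.

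*Generic periodic systems on a compact semisimple group.* Let $\varphi^k(u)=\exp(\xi_0^k+u\xi_1^k)$ have period $\ell\ge2n-3$. We claim that, for almost all coefficients, (11) holds at every block for which all $x^k:=\xi_0^k+w^k\xi_1^k$ satisfy $\|\mathrm{ad}_{x^k}\|<2\pi$.

Every hyperplane $\nu^\perp$ satisfies (11). Otherwise $\nu$ would annihilate $[\nu^\perp,\nu^\perp]$ as well as $[\nu,\mathfrak g]$, and hence all of $[\mathfrak g,\mathfrak g]=\mathfrak g$. Failure of (11) thus forces $\operatorname{rank}T(w)\le n-2$. Such matrices form finitely many submanifolds of codimension at least $2(\ell-n+2)>\ell$.

With all $x^k$ held fixed, column $k$ of $T(w)$ is an invertible linear function of $\xi_1^k$. The map from blocks and coefficients to $T(w)$ is therefore a submersion on the stated region. The preimage of the rank-deficient matrices has dimension less than $2n\ell$, so its projection to the $2n\ell$-dimensional coefficient space is null.

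*A system without the bracket condition.* On $SO(3)$, let $\varphi(u)=\exp(ue_1)\exp(u^2e_2)$, $g^0=\exp e_2$, $g_d=I$ and $U_0=0$. For the geodesic cost,
$$\hat J(V)=\tfrac12+|V|^2+\tfrac12\Big(\sum_kv^k\Big)^2+O(|V|^3).$$
Thus $r=\sigma=0$, and the algorithm stalls for every $H$. Yet $\inf J=0$, because $\{\varphi(2\pi j)\}_{j\in\mathbb Z}$ is dense in $\exp(\mathbb Re_2)$ by Weyl's equidistribution theorem. So (11) cannot simply be omitted.

## VII. Conclusion

For invariant systems on compact Lie groups, the second-order terms of DDP can compensate for an uncontrollable linearization. Over long horizons, a bracket condition on the initial control lets safeguarded DDP minimize the geodesic terminal cost globally, at a rate independent of the horizon.

The constants obtained here come from a covering argument and may be very large in high dimension. The quadratic rate is not shown to be uniform in the horizon, and with running costs we bound the optimality gap without proving that it vanishes. Removing these limitations, and treating mechanical systems on tangent bundles, remain open.

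## Appendix A: Proof of Lemma V.1

All constants in this appendix depend only on $b$. We first show that the test in step 2 holds once $\theta:=H/\mu$ is sufficiently small.

*Backward pass.* Put $\omega_k:=1+|\mathcal V_g^k|+\|\mathcal V_{gg}^k\|$, so that $\omega_H\le3b$. From (6),
$$Q_g^k=L^k_\zeta+(\Phi^k)^*\mathcal V_g^{k+1},\qquad Q_{gg}^k=L^k_{\zeta\zeta}+(\Phi^k)^*\mathcal V_{gg}^{k+1}\Phi^k+\langle\mathcal V_g^{k+1},Z^k_{\zeta\zeta}\rangle.$$
By (R1), there is $C_0\ge1$ with
$$1+|Q_g^k|+\|Q_{gg}^k\|\le(1+C_0/H)\,\omega_{k+1},\qquad |Q_u^k|,\ \|Q_{gu}^k\|,\ \|Q_{uu}^k\|\le C_0\,\omega_{k+1}.$$
Let $\bar\omega:=3b\exp(C_0+1)$ and $\mu\ge4C_0^2\bar\omega H$. If $\omega_{k+1}\le\bar\omega$, then $P^k\succeq\frac\mu2I$, and (7) gives
$$\omega_k\le(1+C_0/H)\,\omega_{k+1}+4C_0^2\omega_{k+1}^2/\mu\le\big(1+(C_0+1)/H\big)\,\omega_{k+1}.$$
By induction, all pivots are positive definite and $\omega_k\le\bar\omega$ for all $k$.

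Let $\mathbf Q:=(Q_u^0,\dots,Q_u^{H-1})$, so that $|\mathbf Q|\le C\sqrt H$. Equations (5) and (7) give
$$\mathcal V_g^k-\psi^k=(\Phi^k)^*(\mathcal V_g^{k+1}-\psi^{k+1})-Q_{ug}^k(P^k)^{-1}Q_u^k.$$
Products of consecutive $\Phi^k$ have norm at most $\exp b$. Hence $|\mathcal V_g^k-\psi^k|\le C\sqrt H|\mathbf Q|/\mu$. Since $Q_u^k-\nabla_{u^k}J=(B^k)^*(\mathcal V_g^{k+1}-\psi^{k+1})$, it follows that
$$|\mathbf Q-\nabla J|\le C\theta|\mathbf Q|. \tag{19}$$

*Forward pass.* Let $V_k:=(\delta u^0,\dots,\delta u^{k-1},0,\dots,0)$. We prove $|V_k|\le2|\mathbf Q|/\mu$ by induction on $k$, starting from $V_0=0$.

If the bound holds for $k$, then $\sqrt H|V_k|\le C\theta\le1/b$. By (R2), the coordinates $\zeta^j$ with $j\le k$ are defined, and $|\zeta^j|\le2b\sqrt H|\mathbf Q|/\mu$. From (8),
$$\mu\,\delta u^j+Q_u^j=(P^j)^{-1}Q_{uu}^jQ_u^j-\mu(P^j)^{-1}Q_{gu}^j\zeta^j.$$
Consequently,
$$\Big(\sum_{j\le k}|\mu\,\delta u^j+Q_u^j|^2\Big)^{1/2}\le C\theta|\mathbf Q|. \tag{20}$$
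For $C\theta\le1$ this closes the induction, and the sweep succeeds.

For small $\theta$, (19) and (20) imply $|\mu\,\delta U+\nabla J|\le\frac14|\nabla J|$. Using (4), (R2) and $|\nabla J|^2\le b^2H$, we obtain
$$M(U(\mu))-J(\bar U)\le\langle\nabla J,\delta U\rangle+\frac{bH}2|\delta U|^2+H^2|\delta U|^4\le\Big(-\frac34+C\theta+C\theta^3\Big)\frac{|\nabla J|^2}{\mu}.$$
The test in step 2 therefore holds for all $\mu\ge CH$. Since $r+s\le2b$, that step ends with $\mu\le CH$, for a larger constant. It produces a control with $M\le J(\bar U)-cr^2$.

*Curvature step.* Averaging over the two signs cancels the odd Taylor terms. For $t\le1/b$, (4) and (R2) give
$$\min_\pm M\big(\bar U\pm tV/\sqrt H\big)\le J(\bar U)-\frac{st^2}2+\Big(\frac b{24}+1\Big)t^4.$$
Since $s\le b$, the test in step 3 holds whenever $t^2\le s/(8b^3)$. The step ends after a bounded number of trials, with $t^2\ge s/(32b^3)$. It produces a control with $M\le J(\bar U)-cs^2$.

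Step 4 and (9) now give (15). If step 1 goes beyond its first test, then $\sigma\ge r$, and it uses $O(1+|\log\sigma|)$ tests. Step 2 uses $O(1+|\log(r+s)|)$ sweeps. This proves the stated count. ∎

## Appendix B: Proof of Theorem V.1, Part 4

Here $H$ is fixed, $\bar U$ is close to $U_*$, and constants may depend on the problem instance and on $U_*$.

We can write $\hat F-F_*=\frac12|h|^2$, where the derivatives of $h$ are bounded uniformly in $\bar U$. In case (a), take $h(\zeta)=p+\zeta$. In case (b), take the coordinates $x$ of the Morse–Bott normal form, evaluated at $\bar g^H\exp\zeta$.

Put $\bar h:=h(0)$, $D:=\mathsf Dh(0)$ and $\varrho:=|\bar h|$, so that $J(\bar U)-F_*=\varrho^2/2$. We may assume $\varrho>0$. Let $\mathcal A$ be the derivative of $V\mapsto h(\zeta^H)$ at $0$. By transversality, $\mathcal A$ has a uniformly bounded right inverse near $U_*$. Since $\nabla J=\mathcal A^*\bar h$ and $\nabla^2J=\mathcal A^*\mathcal A+O(\varrho)$,
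$$|\nabla J|\ge c\varrho,\qquad H(r+s)\le C\varrho.$$

Fix a large constant $K\ge C$, specified further below. Step 2 cannot stop at a shift $\mu\le2K\varrho$ when $\varrho$ is small. Stopping there would require a decrease of at least $c\varrho/K$, while only $\varrho^2/2$ is available. Thus some $\mu\in[K\varrho,2K\varrho]$ is tried. We analyze that sweep.

*Backward pass.* With the vectors $\mathcal V_g^{j+1}$ regarded as given, (7) is the dynamic programming recursion of a linear-quadratic problem. Its dynamics are $\zeta^{j+1}=\Phi^j\zeta^j+B^jv^j$. Its stage costs are
$$\tfrac\mu2|v|^2+\tfrac12\big\langle\mathcal V_g^{j+1},\mathsf D^2Z^j(0)[(\zeta,v),(\zeta,v)]\big\rangle,$$
and its terminal cost is $\frac12|\bar h+D\zeta|^2+\frac12\langle\bar h,\mathsf D^2h(0)[\zeta,\zeta]\rangle$.

Let $a:=1+\sup\|D\|$. Suppose that the pivots after stage $k$ are positive definite and that $|\mathcal V_g^j|\le a\varrho$ for $j>k$. This holds for $k=H-1$. The cost of a control tail $V$ from state $\zeta$ at time $k$ is then
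$$\mathcal J^k(\zeta,V)=\tfrac12|\bar h+D\zeta^H|^2+\tfrac\mu2|V|^2+\tfrac12\mathcal N^k(\zeta,V).$$
Here $\mathcal N^k$ is a quadratic form of norm at most $C_1\varrho$, and $C_1$ is independent of $K$. Take $K\ge2C_1$. At $\zeta=0$, the sum of the last two terms lies between $\frac\mu4|V|^2$ and $\frac{3\mu}4|V|^2$. So $\mathcal J^k$ is strictly convex in $V$, and its Schur complement $P^k$ is positive definite.

Comparison with $V=0$ shows that the minimizer at $\zeta=0$ has $|\bar h+D\zeta^H|\le\varrho$ and $|V|=O(\sqrt\varrho)$. The vector $\mathcal V_g^k$ equals $\partial_\zeta\mathcal J^k$ at this minimizer. Since the $\Phi^j$ are isometries,
$$|\mathcal V_g^k|\le\|D\|\varrho+O(\varrho^{3/2})\le a\varrho.$$
This closes the induction.

Let $V^\circ$ minimize $\mathcal J^0(0,\cdot)$. Comparison with a solution of $\mathcal AV=-\bar h$ of size $O(\varrho)$ gives $|V^\circ|=O(\varrho)$. Stationarity gives $\mathcal A^*(\bar h+\mathcal AV^\circ)=O(\mu|V^\circ|)$. Therefore
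$$|\bar h+\mathcal AV^\circ|=O(\varrho^2). \tag{21}$$

*Forward pass.* The nonlinear simulation satisfies
$$\zeta^{k+1}=\Phi^k\zeta^k+B^k\delta u^k+z^{k+1},\qquad |z^{k+1}|\le C(|\zeta^k|+|\delta u^k|)^2.$$
The feedback (8) is affine. Hence the simulated deviations equal those generated by $V^\circ$ in the linear dynamics, plus the homogeneous closed-loop responses to the disturbances $z^j$.

The response to $z^j$ minimizes the homogeneous quadratic part of $\mathcal J^j$ from the state $z^j$. Comparison with the zero control shows that it satisfies
$$\tfrac12|D\zeta^H|^2+\tfrac\mu4|V|^2\le C|z^j|^2.$$
It therefore has size $O(|z^j|/\sqrt\varrho)$, but contributes only $O(|z^j|)$ to $D\zeta^H$.

If $z^1,\dots,z^k=O(\varrho^2)$, then $\zeta^k$ and $\delta u^k$ are $O(\varrho)+O(\varrho^{3/2})$. Thus $\zeta^{k+1}$ is defined and $z^{k+1}=O(\varrho^2)$. By induction, the sweep succeeds with $|\delta U|+|\zeta^H|=O(\varrho)$. Together with (21), the bound on the responses gives $|\bar h+D\zeta^H|=O(\varrho^2)$, and so $|h(\zeta^H)|=O(\varrho^2)$. By (4) and step 4,
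$$J_{i+1}-F_*\le M(U(\mu))-F_*=O(\varrho^4)=O\big((J_i-F_*)^2\big).\qquad∎$$

## Appendix C: Proof of Corollary V.1

Put $\chi:=\rho/H+\eta\le2$. Consider the ball $|U-U_0|\le R_1/\sqrt H$, where $R_1$ is chosen below, $H\ge H_1$, and $R_1/\sqrt H\le\delta_0$.

By the derivative bounds in the proof of Lemma V.2, the total running cost $J^\Lambda$ satisfies
$$J^\Lambda,\quad \frac{|\nabla J^\Lambda|}{\sqrt H},\quad \frac{\|\nabla^2J^\Lambda\|}H\ \le\ \chi':=C(1+R_1^2)\chi$$
on this ball. Apply Lemma IV.1 to the terminal part of the cost. Since $|p|^2=2(J-J^\Lambda)$, we get
$$r+\sigma\ge c_1\sqrt{2(J-J^\Lambda)}-2\chi'\ge\frac{c_1}2\sqrt J\qquad\text{whenever } J\ge\max\{2\chi',\,16\chi'^2/c_1^2\}.$$
This threshold is at most $C_2\chi$, where $C_2$ depends on $R_1$.

As long as $U_i$ lies in the ball and $J_i>C_2\chi$, inequality (15) gives $J_{i+1}\le(1-c)J_i$, with $c$ independent of $R_1$. The total length of these steps is at most
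$$\frac1{\sqrt H}\cdot\frac{J_0^{1/4}}{1-(1-c)^{1/4}}.$$
The initial cost $J_0$ is uniformly bounded. We can therefore fix $R_1$ so that this length is at most $R_1/\sqrt H$, and then fix $H_0$. By induction, the iterates stay in the ball and the cost contracts until $J_i\le C_2\chi$.

This last bound persists. Indeed, (3) is $b$-regular at each individual control for some $b$, so every later iteration is well defined and does not increase the cost. Finally, $\inf J\ge0$. ∎

## References

[1] G. I. Boutselis and E. Theodorou, "Differential dynamic programming on Lie groups: Derivation, convergence analysis and numerical results," arXiv:1809.07883, 2018.

[2] D. H. Jacobson and D. Q. Mayne, *Differential Dynamic Programming*. Elsevier, 1970.

[3] D. M. Murray and S. J. Yakowitz, "Differential dynamic programming and Newton's method for discrete optimal control problems," *J. Optim. Theory Appl.*, vol. 43, 1984.

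[4] L.-Z. Liao and C. A. Shoemaker, "Convergence in unconstrained discrete-time differential dynamic programming," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[5] M. Xu and I. Shames, "Global convergence of a line-search filter differential dynamic programming method," arXiv:2606.01487, 2026.

[6] V. Roulet, S. Srinivasa, M. Fazel, and Z. Harchaoui, "On global and local convergence of iterative linear quadratic optimization algorithms for discrete time nonlinear control," *J. Mach. Learn. Res.*, vol. 26, no. 107, 2025.

[7] M. Wiedmann, D. Burgarth, G. Dirr, T. Schulte-Herbrüggen, E. Malvetti, and C. Arenz, "On the convergence of the variational quantum eigensolver and quantum optimal control," arXiv:2509.05295, 2025.

[8] X. You, S. Chakrabarti, and X. Wu, "A convergence theory for over-parameterized variational quantum eigensolvers," arXiv:2205.12481, 2022.

[9] P. de Fouquieres and S. G. Schirmer, "A closer look at quantum control landscapes and their implication for control optimization," *Infin. Dimens. Anal. Quantum Probab. Relat. Top.*, vol. 16, 2013.

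[10] B. Russell, H. Rabitz, and R. Wu, "Quantum control landscapes are almost always trap free," arXiv:1608.06198, 2016.

[11] A. A. Agrachev and Y. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004, ch. 20.

[12] G. Mamakoukas, M. A. MacIver, and T. D. Murphey, "Feedback synthesis for controllable underactuated systems using sequential second order actions," arXiv:1709.01947, 2017.

[13] J. F. A. de O. Pantoja, "Differential dynamic programming and Newton's method," *Int. J. Control*, vol. 47, 1988.

[14] J. C. Dunn and D. P. Bertsekas, "Efficient dynamic programming implementations of Newton's method for unconstrained optimal control problems," *J. Optim. Theory Appl.*, vol. 63, 1989.

[15] T. F. Coleman and A. Liao, "An efficient trust region method for unconstrained discrete-time optimal control problems," *Comput. Optim. Appl.*, vol. 4, 1995.

[16] Y. Yu, P. Xu, and Q. Gu, "Third-order smoothness helps: Faster stochastic optimization algorithms for finding local minima," in *Proc. NeurIPS*, 2018.

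[17] S. Oymak and M. Soltanolkotabi, "Overparameterized nonlinear learning: Gradient descent takes the shortest path?" in *Proc. ICML*, 2019.

[18] J. Fan and Y. Yuan, "On the quadratic convergence of the Levenberg–Marquardt method without nonsingularity assumption," *Computing*, vol. 74, 2005.

[19] A. Banyaga and D. E. Hurtubise, "A proof of the Morse–Bott lemma," *Expo. Math.*, vol. 22, 2004.

[20] V. Guillemin and A. Pollack, *Differential Topology*. Prentice-Hall, 1974.

[21] S. Teng, W. Clark, A. Bloch, R. Vasudevan, and M. Ghaffari, "Lie algebraic cost function design for control on Lie groups," arXiv:2204.09177, 2022.

[22] V. Jurdjevic and I. Kupka, "Control systems on semi-simple Lie groups and their homogeneous spaces," *Ann. Inst. Fourier*, vol. 31, 1981.
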